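# Privacy Cannot Be Amplified Cheaply on Vertically Partitioned Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private learning by silos that hold different features of the same samples. A trusted curator can lower the privacy parameter from a constant to $\varepsilon$ by using $O(1/\varepsilon)$ times more samples. We ask whether silos that distrust one another can do so at any polynomial cost, and we prove that they cannot. For four silos and records of $O(k^3)$ bits, we give a testing problem whose sample complexity is $\exp(\Theta(1/\varepsilon))$, up to factors polynomial in $k$, for $20/k\le\varepsilon\le 1/16$. Vertical private learning therefore has no statistical-query-style characterization of the kind known for local privacy. For two silos with long records, the sample complexity can jump from $O(k)$ to $2^{\Omega(k)}$ between any two fixed privacy levels, and no larger jump is possible. Both lower bounds allow unlimited interaction and approximate privacy.

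**Index Terms:** vertical federated learning, differential privacy, privacy amplification, sample complexity

## 1. Introduction

Data about one population is often spread over several organizations, each storing its own features of the same individuals. When these silos learn from their joint data, each wants its messages to be differentially private toward the others. The setting goes back to Dwork and Nissim [1]. McGregor et al. [2] showed that it is weaker than having a trusted curator: two silos must incur error $\tilde\Omega(\sqrt n)$ on the inner product of their $n$-bit columns.

In the standard models, the value of $\varepsilon$ has only a mild effect on what can be learned. A curator lowers it by running an algorithm on a secret random subsample [3, 4]. A locally private protocol that queries each record once can be converted into a statistical query algorithm, which runs at any $\varepsilon$ with overhead polynomial in $1/\varepsilon$ [3]. For this reason, private learnability is usually studied at one fixed $\varepsilon$.

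Neither argument covers vertically partitioned data. The silos must work on the same records, so a subsample is known to the very parties from whom it should be hidden. Their messages may also depend on many records at once. Minimax rates have been derived for particular estimation problems, under componentwise local privacy [5] and for two-silo regression with non-interactive or sequential protocols [6]. To our knowledge, for a fixed number of silos there was no general amplification theorem, and no problem was known to have superpolynomial dependence on $1/\varepsilon$.

We settle this question. Our results are as follows: (1) with four silos and records of polynomial length, the sample complexity can be exponential in $1/\varepsilon$; (2) consequently, no query model that is independent of $\varepsilon$ is polynomially equivalent to vertical private learning; (3) with two silos and unrestricted records, the worst-case price of any fixed reduction of $\varepsilon$ is to go from $n$ samples to $2^{\Theta(n)}$.

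The four-silo construction adapts several ideas from cryptography. Multiplying additive shares on a $2\times2$ grid is familiar from private information retrieval [7]. The hidden dual bases, and the hybrid argument that isolates one sample at a time, are modeled on dual pairing vector spaces [8] and dual system encryption [9]. We replace their hardness assumptions by an unconditional lemma for private protocols. This lemma uses leftover hashing [10] and resembles subspace hiding under leakage [11]. The observation that private transcripts leave a Santha–Vazirani source is from [2].

## 2. System Model and Problem Formulation

This section defines private protocols and the two problems that we analyze.

### 2.1. System Architecture and Privacy

There are $N$ silos and $n$ records. Every record has $N$ parts, and silo $a$ stores part $a$ of each record. We write $x^a$ for this column. The silos use private and public coins and exchange discrete messages for any number of rounds. The transcript $t$ contains the public coins, the messages and the output. As in every communication protocol, its law factorizes:
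$$P(t\mid x)=\prod_{a=1}^N\alpha^a_t(x^a),\qquad \alpha^a_t\ge0. \tag{1}$$

The protocol is *$(\varepsilon,\delta)$-private* if
$$P(t\in E\mid x)\le e^\varepsilon P(t\in E\mid x')+\delta$$
for every event $E$ and all datasets $x,x'$ that differ in one silo's part of one record. This is privacy against a computationally unbounded coalition of the other silos. When $\delta=0$, we say *$\varepsilon$-private*.

A *testing problem* is a family of distributions on records, each carrying a sign $\theta\in\{\pm1\}$. A protocol solves it with $n$ samples if, given $n$ independent records from any member of the family, it outputs $\theta$ with probability at least $2/3$.

### 2.2. A Four-Silo Problem

Fix integers $320\le w\le k$ with $w$ even, and a prime $q\in[2^k,2^{k+1}]$. Let $\mathbb F=\mathbb Z_q$ and $\chi(z)=\exp(2\pi\sqrt{-1}\,z/q)$. Let $\|z\|$ be the distance from $z$ to $q\mathbb Z$. The Fejér distribution on $\mathbb F$ is $\Lambda(\lambda)=\frac1{qw}\big|\sum_{x=0}^{w-1}\chi(\lambda x)\big|^2$. Expanding the square gives
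$$\mathbb E_{\lambda\sim\Lambda}\,\chi(\lambda z)=K(z):=\big(1-\|z\|/w\big)_+ .$$
For $\lambda\in\mathbb F^k$, put $C(\lambda)=\operatorname{Re}\chi(w\sum_i\lambda_i)$. Then, for all $S\in\mathbb F^k$,
$$\mathbb E_{\lambda\sim\Lambda^k}\big[C(\lambda)\chi(\langle\lambda,S\rangle)\big]=\Gamma(S):=\tfrac12\prod_{i=1}^kK(S_i-w)+\tfrac12\prod_{i=1}^kK(S_i+w). \tag{2}$$

The problem $\mathcal P_{k,w}$ has one distribution for each sign $\theta$ and each invertible matrix $G$ acting on $\mathbb F^k\times\mathbb F^3\times\mathbb F^3$. A record consists of $k+1$ independent *items*:

- For each $i\in[k]$, it has a *key of type $i$*. This is a uniform sign $g$ and a vector $v=G(ge_i,0,a)$, with $a$ uniform in $\mathbb F^3$.
- It has one *probe*. This is a vector $y=G^{-T}(\lambda,\mu,0)$, with $\lambda\sim\Lambda^k$ and $\mu$ uniform in $\mathbb F^3$, and a label $Y\in\{\pm1\}$ with conditional mean $\theta\,C(\lambda)$.

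Any probe and any key of type $i$ satisfy $\langle y,v\rangle=g\lambda_i$, even when they belong to different records.

Every vector is split into fresh uniform additive shares, $v=v^1+v^2$ and $y=y^1+y^2$. The silos are named $11,12,21,22$. Silo $ab$ holds $v^a$ for every key and $y^b$ for every probe. Silo $11$ also holds the signs and the labels. A record has $O(k^3)$ bits.

### 2.3. A Two-Silo Problem

Fix $\tau\in(0,1)$ and a population of $4^k$ individuals. Individual $r$ has a sign $g_r$, and $|\sum_rg_r|\le 4^{2k/3}$. A $k$-subset $T$ of the population is *valid* if $\sum_{r\in T}g_r\ge\tau k$. For every $k$-subset $T$ and every $r\in T$, there are table entries $x_{r,T},z_{r,T}\in\{\pm1\}$, subject to
$$\prod_{r\in T}x_{r,T}\,z_{r,T}=\theta\quad\text{for every valid }T. \tag{3}$$
A record describes a uniformly random individual $r$. Silo 1 holds $(r,g_r,(x_{r,T})_T)$, and silo 2 holds $(r,(z_{r,T})_T)$. The problem $\mathcal Q_{k,\tau}$ consists of all such distributions. Its records have $2^{O(k^2)}$ bits.

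## 3. Proposed Algorithm

We now give a two-round protocol for $\mathcal P_{k,w}$. By (2), a probe yields information about $\theta$ when it is paired with a combination of keys whose signs add up to about $w$ in every type. Silo $11$ selects such a combination with the exponential mechanism [12]. The four silos then evaluate the pairing on their shares.

Let $m$ be the smallest even integer that is at least $16w/\varepsilon$, and let $\gamma=\tanh(\varepsilon/4)$.

**Algorithm 1** (one trial, on $1+km$ fresh records)

1. Take the probe $(y,Y)$ of the first record. Split the other records into $k$ blocks of size $m$. From each record $r$ in block $i$, take the key $(g_r,v_r)$ of type $i$.
2. For each block, silo $11$ draws $\xi\in\{\pm1\}^m$ with probability proportional to $\exp(-\frac\varepsilon4|\sum_r\xi_r-w|)$. It publishes the coefficients $c_r=g_r\xi_r$.
3. Each silo $ab$ publishes $Z_{ab}=\langle y^b,\sum_rc_rv_r^a\rangle+\nu_{ab}$. The sum runs over all $km$ keys, and $\nu_{ab}\in\mathbb F$ has law $(1+\gamma\operatorname{Re}\chi(\nu))/q$.
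4. Silo $11$ publishes a random sign $\tilde Y$ with mean $\gamma Y$.
5. The trial returns $X=\tilde Y\operatorname{Re}\chi(\sum_{ab}Z_{ab})$.

The protocol runs independent trials in parallel and outputs the sign of their sum.

Step 2 misses the target $w$ by about $1/\varepsilon$ in each block. Each miss multiplies the signal by about $1-1/(\varepsilon w)$, and there are $k$ such factors. The next section shows that no private protocol can avoid this loss.

## 4. Sample Complexity Analysis

All proofs are in Appendix A. Our main result is the following.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ such that the following hold.*

*(a) If $20/w\le\varepsilon\le1$, an $\varepsilon$-private two-round protocol solves $\mathcal P_{k,w}$ with*
$$n=O\Big(kw\,\varepsilon^{-11}\exp\frac{40k}{\varepsilon w}\Big).$$

*(b) If $20/w\le\varepsilon\le1/16$, every $(\varepsilon,\delta)$-private protocol that solves $\mathcal P_{k,w}$ with $n$ samples and $\delta\le c_0/(kn^3)$ satisfies*
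$$n\ge c_0\exp\frac{k}{256\,\varepsilon w}.$$

Take $w=k$. Then $O(k^2)$ samples suffice at $\varepsilon=1$, while $2^{\Omega(k)}$ are necessary at $\varepsilon=20/k$. With $w\approx k/\ln k$, the sample complexity at a fixed $\varepsilon\le1/16$ is $k^{\Theta(1/\varepsilon)}$. In that case the privacy parameter determines the degree of the polynomial.

The theorem rules out an analogue of the equivalence in [3]. Suppose that some query model had both of the following properties on $d$-bit records:

- Every $1$-private protocol with $n$ samples yields a query algorithm of cost $\mathrm{poly}(n,d)$.
- Every query algorithm of cost $Q$ yields an $\varepsilon$-private protocol with $\mathrm{poly}(Q,d,1/\varepsilon)$ samples.

Then $\mathcal P_{k,k}$ could be solved at $\varepsilon=20/k$ with $\mathrm{poly}(k)$ samples, which contradicts (b). Adding silos with no data extends this conclusion to every $N\ge4$.

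Some collusion is needed for such a result. With private channels and an honest majority, the silos can emulate a curator [13] and subsample in secret.

When records may be long, two silos suffice and the transition is abrupt.

**Theorem 4.2.** *For all $0<\varepsilon_1<\varepsilon_2$, there are $\tau,c_1>0$ such that the following holds for large $k$. An $\varepsilon_2$-private protocol solves $\mathcal Q_{k,\tau}$ with $O(k)$ samples. Every $(\varepsilon_1,\delta)$-private protocol that solves it with $n$ samples and $\delta\le c_1/n^3$ has $n\ge2^{c_1k}$.*

An exponential jump is the worst possible.

**Theorem 4.3.** *Suppose an $\varepsilon_2$-private protocol for $N$ silos solves a testing problem with $n$ samples. Then, for every $\varepsilon_1>0$, an $\varepsilon_1$-private protocol solves it with $O\big(n\,e^{2N\varepsilon_2n}\tanh(\varepsilon_1/2)^{-2N}\big)$ samples.*

## 5. Conclusion

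On vertically partitioned data, lowering the privacy parameter has exponential worst-case cost. With four silos, this already happens for records of polynomial length. Polynomial dependence on $1/\varepsilon$ must therefore be established problem by problem.

Our hard problems are designed for the purpose, and the lower bounds concern information-theoretic privacy. The short-record construction uses two crossing bipartitions of the silos, so it does not apply to fewer than four. It remains to find out whether a natural learning problem behaves in the same way.

## Appendix A. Proofs of the Theorems and Their Lemmas

### A.1. Notation

- Distances between distributions are total variation distances.
- $\mathrm{acc}(t)\in\{0,1\}$ indicates that the output is $+1$.
- A *two-sided protocol* has sides $A,B$ with inputs $x,z$ and law $P(t\mid x,z)=\alpha_t(x)\beta_t(z)$. Privacy is defined as for two silos.
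- Splitting four silos into two pairs turns an $(\varepsilon,\delta)$-private protocol with $\varepsilon\le1/16$ into a $(2\varepsilon,3\delta)$-private two-sided protocol. This follows from (1) and two applications of the privacy inequality.
- A law on signs is a *$\beta$-source* in a given order if each sign has conditional mean in $[-\beta,\beta]$, given the earlier signs.

We often use the following consequence of privacy. If $p,p'$ are the output laws on neighboring inputs, then $\sum_t(p(t)-e^\varepsilon p'(t))_+\le\delta$.

### A.2. Supporting Lemmas

The first lemma says that one item affects a transcript only through two bounded local factors.

**Lemma 1.** *Consider an $(\varepsilon,\delta)$-private two-sided protocol. Let $x^\circ,z^\circ$ be obtained from $x,z$ by replacing a specified item or record with a fixed dummy value. There are functions $\phi_A(t,x),\phi_B(t,z)\in[0,1]$ such that, for all $x,z$,*
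$$\sum_t\big|P(t\mid x,z)-e^{2\varepsilon}P(t\mid x^\circ,z^\circ)\,\phi_A\phi_B\big|\le2\delta .$$

*Proof.* Put $\tilde\alpha=\min\{\alpha_t(x),e^\varepsilon\alpha_t(x^\circ)\}$, and choose $\phi_A\in[0,1]$ with $\tilde\alpha=e^\varepsilon\alpha_t(x^\circ)\phi_A$. Define $\tilde\beta$ and $\phi_B$ in the same way. Then
$$0\le\alpha\beta-\tilde\alpha\tilde\beta\le(\alpha-\tilde\alpha)\beta+\alpha(\beta-\tilde\beta).$$
By privacy, each of the last two terms sums over $t$ to at most $\delta$. ∎

Next we show that a private protocol cannot notice a random linear constraint spanning both sides. Let $\omega=(\omega_A,\omega_B,\omega_0)$ be any discrete random variable, let $I$ be a finite set, and let $s\ge3$. Independently, draw $h$ uniformly from $\mathbb F^s\setminus\{0\}$, and draw $a_r,a'_r$ uniformly from $\mathbb F^s$ for $r\in I$.

Suppose that the input of $A$ is a function of $(\omega_A,a)$ in which each $a_r$ affects only one item. Suppose the same for $B$ and $(\omega_B,a')$. Set $u_r=\langle h,a_r\rangle$ and $u'_r=\langle h,a'_r\rangle$. Fix a function $f(\omega)\in\mathbb F^I$, and consider three experiments:

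- The *free* experiment runs the protocol on these inputs.
- The *planted* experiment first conditions on $u+u'=f(\omega)$. This leaves the law of $(\omega,h)$ unchanged.
- The *ideal* experiment takes $(\omega,h,t)$ from the free experiment and replaces $u$ by an independent uniform vector.

**Lemma 2.** *Suppose the protocol is $(\varepsilon,\delta)$-private with $\varepsilon\le1$. Then the planted and ideal laws of $(\omega,h,t,u)$ are within $2|I|(1/q+\delta)$. In particular, so are the planted and free laws of $t$.*

*Proof.* For fixed $(\omega,h,t)$, define
$$L(u)=\frac{\mathbb E_a[\alpha_t\mid u]}{\mathbb E_a\alpha_t},\qquad L'(u')=\frac{\mathbb E_{a'}[\beta_t\mid u']}{\mathbb E_{a'}\beta_t}.$$
If a denominator vanishes, the transcript has probability zero in all three experiments. The planted law has density $L(u)L'(f-u)$ with respect to the ideal law. Their distance is therefore
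$$\mathbb E_{\rm ideal}(1-LL')_+\le\mathbb E_{\rm ideal}(1-L)_++\mathbb E_{\rm ideal}(1-L')_+ .$$
Both $u$ and $f-u$ are uniform in the ideal experiment, so by symmetry it suffices to bound the first term.

That term is the distance between the free and ideal laws of $(\omega,h,t,u)$. Replace the coordinates of $u$ by uniform values one at a time. It is then enough to show the following: for fixed $\omega,a_{-r},a'$, the value $u_r$ is on average within $1/q+\delta$ of uniform given $(h,t)$.

Let $p_b$ be the law of $t$ when $a_r=b$, and let $\bar p=\mathbb E_bp_b$. By privacy, truncating $p_b$ to $\min\{p_b,e^\varepsilon\bar p\}$ removes mass at most $\delta$. Given $t$, what remains of the posterior of $a_r$ is a measure $\pi$ of total mass $|\pi|\le1$, with $\pi(b)\le e^\varepsilon q^{-s}$.

Let $\pi_h$ be the image of $\pi$ under $\langle h,\cdot\rangle$. Two distinct vectors have the same image with probability at most $1/q$. Hence
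$$\mathbb E_h\sum_{z\in\mathbb F}\Big(\pi_h(z)-\frac{|\pi|}q\Big)^2\le\sum_b\pi(b)^2\le e^\varepsilon q^{-s}.$$
By Cauchy–Schwarz, this part contributes at most $\frac12(e^\varepsilon q^{1-s})^{1/2}\le1/q$ to the distance. The removed part contributes at most $\delta$. ∎

The remaining two lemmas limit how well a private transcript can steer a signed sum.

**Lemma 3.** *Let $g$ be uniform on $\{\pm1\}^\ell$, and let $W$ be an $(\varepsilon,\delta)$-differentially private function of $g$. There is $\kappa(W)\ge0$ with $\mathbb E\kappa\le\ell\delta$ and the following property. For every value of $W$ and every order of the signs, the posterior of $g$ is within $\kappa(W)$ of a $\tanh(\varepsilon/2)$-source in that order.*

*Proof.* Let $\pi$ be the posterior, and let $g^{\oplus r}$ be $g$ with sign $r$ flipped. Put
$$\kappa_r=\sum_g\big(\pi(g)-e^\varepsilon\pi(g^{\oplus r})\big)_+,\qquad\kappa=\sum_r\kappa_r.$$
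Privacy gives $\mathbb E\kappa_r\le\delta$.

Let $\beta_r$ be the conditional mean of $g_r$ under $\pi$, given the earlier signs. Summing out the later signs can only decrease a sum of positive parts, so
$$\kappa_r\ge\mathbb E_\pi\Big(\frac{1+|\beta_r|}2-e^\varepsilon\frac{1-|\beta_r|}2\Big)_+\ge\mathbb E_\pi\big(|\beta_r|-\tanh(\varepsilon/2)\big)_+ .$$
Clip every conditional mean to $[-\tanh(\varepsilon/2),\tanh(\varepsilon/2)]$, and couple the two processes one sign at a time. They first differ at sign $r$ with probability at most $\kappa_r$. ∎

**Lemma 4.** *Let $20/w\le\varepsilon\le1/16$. Let $I$ be partitioned into $I_1,\dots,I_k$, fix $c\in\mathbb F^I$, and put $S_i=\sum_{r\in I_i}c_rg_r$. There is an order of $I$ in which every $\varepsilon$-source $g$ satisfies*
$$\mathbb E\,\Gamma(S)\le\exp\Big(-\frac k{128\,\varepsilon w}\Big).$$

*Proof.* Let $w_0=\lfloor1/(32\varepsilon)\rfloor$ and $M=(4w_0+2)^2$. Our parameters satisfy $w_0<w$, $4w<q$ and $2w_0M<q$.

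For each $i$, we find $R_i\subseteq I_i$ with $|R_i|\le M$ and the following property. If the signs in $R_i$ are uniform and the others are fixed, then the event $E_i=\{\|S_i-w\|\le w_0\}$ has probability at most $1/2$. There are three cases.

1. *At most $M$ coefficients in $I_i$ are nonzero.* Let $R_i$ be their support. Then $S_i$ is symmetric. The events $E_i$ and $\{\|S_i+w\|\le w_0\}$ are disjoint and equally likely.
2. *Some $r\in I_i$ has $\|2c_r\|>2w_0$.* Let $R_i=\{r\}$. At most one of the two values of $S_i$ satisfies $E_i$.
3. *Neither case holds.* Let $R_i$ index any $M$ nonzero coefficients. Represent $2c_r$ by an integer $b_r$ with $0<|b_r|\le2w_0$. Up to a fixed shift, $S_i$ equals $\sum_{r\in R_i}b_r\mathbf 1[g_r=1]$ modulo $q$. This integer ranges over an interval shorter than $q$, so at most $2w_0+1$ of its values satisfy $E_i$. By Erdős's theorem [14], a uniformly random subset sum of $M$ nonzero reals takes any given value with probability at most $\binom M{\lfloor M/2\rfloor}2^{-M}\le M^{-1/2}$. The total is at most $1/2$.

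Order the signs by group, placing $R_i$ last within $I_i$. Given the past, the law of the signs in $R_i$ has relative entropy at most $M\varepsilon^2$ from uniform. By Pinsker's inequality, it is within $\varepsilon(4w_0+2)/\sqrt2<1/4$ of uniform. Thus $E_i$ fails with conditional probability at least $1/4$, and
$$\mathbb E\big[K(S_i-w)\mid\text{earlier groups}\big]\le1-\frac{w_0+1}{4w}\le1-\frac1{128\,\varepsilon w}.$$
Multiplying over $i$ bounds the first product in (2). The same order and argument apply to the second. ∎

### A.3. Proof of Theorem 4.1(a)

*Privacy.* For a given output of Step 2, flipping one $g_r$ changes $\sum_r\xi_r$ by 2. So Step 2 is $\varepsilon/2$-private. Every message in Steps 3 and 4 has likelihood ratios at most $(1+\gamma)/(1-\gamma)=e^{\varepsilon/2}$. A silo's part of a record enters at most two of these releases. The protocol is therefore $\varepsilon$-private.

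*Accuracy.* In block $i$, let $S_i=\sum_rc_rg_r=\sum_r\xi_r$, and let $p$ be its law on the even integers. For $s\ge w$ in its support, $p(s+2)/p(s)\le e^{-\varepsilon/2}$. For $s\le w$ in its support, since $w/m\le\varepsilon/16$,
$$\frac{p(s-2)}{p(s)}=\frac{m+s}{m-s+2}\,e^{-\varepsilon/2}\le\frac{m+w}{m-w}\,e^{-\varepsilon/2}\le e^{-\varepsilon/4}.$$
These geometric tails give $\mathbb E|S_i-w|\le2/(1-e^{-\varepsilon/4})\le10/\varepsilon$. Hence
$$\mathbb EK(S_i-w)\ge1-\frac{10}{\varepsilon w}\ge\exp\Big(-\frac{20}{\varepsilon w}\Big).$$

The four local inner products sum to $\langle\lambda,S\rangle$, and $\mathbb E\chi(\nu_{ab})=\gamma/2$. The $S_i$ are independent of one another and of the probe. By (2),
$$\theta\,\mathbb EX=\frac{\gamma^5}{16}\,\mathbb E\Gamma(S)\ge\frac{\gamma^5}{32}\exp\Big(-\frac{20k}{\varepsilon w}\Big).$$
Since $|X|\le1$, Chebyshev's inequality shows that $O(\varepsilon^{-10}e^{40k/(\varepsilon w)})$ trials suffice. Each trial uses $O(kw/\varepsilon)$ records. ∎

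### A.4. Proof of Theorem 4.1(b)

Draw $G$ uniformly among invertible matrices. In hybrid $j$, generate the first $j$ labels with $\theta=+1$ and the others with $\theta=-1$. Let $\Delta_j$ be the difference in $\mathbb E\,\mathrm{acc}$ between hybrids $j$ and $j-1$. Correctness gives $\sum_j\Delta_j\ge1/3$.

Fix $j$, and put $\eta=2kn(1/q+3\delta)$. We bound $|\Delta_j|$ in five steps.

**Step 1: restrict the other probes.** Use the sides $\{11,21\}$ and $\{12,22\}$, which hold $y^1$ and $y^2$ respectively. For each probe $r\ne j$, let $a_r$ and $a'_r$ be the middle blocks of $G^Ty_r^1$ and $G^Ty_r^2$. These blocks are uniform, mutually independent, and independent of $G$ and all remaining coordinates of the data. Put $G$ and those remaining coordinates in both $\omega_A$ and $\omega_B$.

Apply Lemma 2 with $s=3$ and $f=0$ to each of the two hybrids. At a total cost of $2\eta$, we may assume that the vectors $\mu_r$ for $r\ne j$ are uniform in a common random hyperplane of $\mathbb F^3$.

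Now change basis in the middle block. This leaves the form of the keys unchanged and keeps $G$ uniform and independent of the coordinates. We may thus take the hyperplane to be the one where the third coordinate is zero.

Let $\sigma$ be the third coordinate of $\mu_j$, which is still uniform. At a further cost of $1/q$, condition on $\sigma\ne0$.

**Step 2: move $\lambda$ from probe $j$ into the keys.** Regroup the coordinates as $\mathbb F^k\times\mathbb F^2\times\mathbb F^4$. Before $G$ or $G^{-T}$ is applied:

- keys have the form $(ge_i,0,a)$, with $a$ uniform subject to $a_1=0$;
- probes $r\ne j$ have last block zero;
- probe $j$ has the form $(\lambda,\mu,\sigma e_1)$.

From now on, $\lambda$ and $\mu$ refer to probe $j$.

Draw an independent uniform $h\in\mathbb F^4\setminus\{0\}$. Choose an invertible $Q$ with $Q^Th=\sigma e_1$, and a vector $p$ with $\langle h,p\rangle=1$. Define the invertible map
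$$\Psi(x,x',a)=(x,\;x',\;Qa+\langle\lambda,x\rangle p).$$
Its transpose fixes every vector with last block zero, and $\Psi^T(0,\mu,h)=(\lambda,\mu,\sigma e_1)$. The matrix $G\Psi^{-1}$ is uniform and independent of all the variables just listed. Rename it $G$. The same data now has this description:

- A key of type $i$ is $G(ge_i,0,a)$, with $a\in\mathbb F^4$ uniform subject to $\langle h,a\rangle=g\lambda_i$.
- The probes $r\ne j$ have their previous form and do not involve $h$ or $\lambda$.
- Probe $j$ is $G^{-T}(0,\mu,h)$.

The two hybrids give label $j$ the value $Y$ with probabilities $(1\pm YC(\lambda))/2$. Write $\mathbb E_Y$ for the experiment above with that label fixed to $Y$. Then
$$|\Delta_j|\le2\eta+\frac1q+2\max_{Y=\pm1}\big|\mathbb E_Y[C(\lambda)\,\mathrm{acc}(t)]\big|. \tag{4}$$

**Step 3: remove probe $j$.** Fix $Y$. Switch to the sides $A=\{11,12\}$ and $B=\{21,22\}$, which hold $v^1$ and $v^2$ respectively. Apply Lemma 1 to probe $j$, and absorb $\mathrm{acc}(t)$ into $\phi_A$. This gives
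$$\big|\mathbb E_Y[C(\lambda)\,\mathrm{acc}(t)]\big|\le6\delta+e^{4\varepsilon}\big|\mathbb E^\circ[C(\lambda)\phi_A\phi_B]\big|. \tag{5}$$
Under $\mathbb E^\circ$, the transcript is generated with a dummy in place of probe $j$. The factors $\phi_A$ and $\phi_B$ still depend on the real probe.

Let $I$ index the $kn$ keys, and let $i(r)$ be the type of key $r$. Let $a_r$ and $a'_r$ now denote the last blocks of $G^{-1}v_r^1$ and $G^{-1}v_r^2$. Define $\omega$ as follows.

- Both $\omega_A$ and $\omega_B$ contain $G$, $\mu$, the uniform share $y^1_j$, and both shares of every other probe.
- $\omega_A$ also contains the signs $g$, the labels, and the first $k+2$ coordinates of each $G^{-1}v^1_r$.
- $\omega_B$ also contains the first $k+2$ coordinates of each $G^{-1}v^2_r$.
- $\omega_0=\lambda$.

With these choices, $\mathbb E^\circ$ is exactly the planted experiment of Lemma 2, with $s=4$ and $f_r=g_r\lambda_{i(r)}$. Moreover, $\phi_A$ is a function of $(\omega_A,h,t,a)$, and $\phi_B$ is a function of $(\omega_B,h,t,a')$.

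Given $(\omega,h,t,u)$, the arrays $a$ and $a'$ are independent, by the factorization of the transcript law. The conditional law of $a$ is proportional to $\alpha_t$ on the set where $\langle h,a_r\rangle=u_r$ for all $r$. It therefore depends only on $(\omega_A,h,t,u)$. Likewise, the conditional law of $a'$ depends only on $(\omega_B,h,t,f-u)$. Hence
$$\mathbb E^\circ[\phi_A\phi_B\mid\omega,h,t,u]=F_A(u)\,F_B(f-u).$$
Here $F_A,F_B:\mathbb F^I\to[0,1]$, and we set them to zero at arguments that cannot occur. The function $F_A$ is determined by $(\omega_A,h,t)$, and $F_B$ is determined by $W=(\omega_B,h,t)$. By Lemma 2,
$$\big|\mathbb E^\circ[C(\lambda)\phi_A\phi_B]\big|\le2\eta+\big|\mathbb E_{\rm ideal}[C(\lambda)F_A(u)F_B(f-u)]\big|. \tag{6}$$

**Step 4: expand in characters.** In the ideal experiment, $u$, $\lambda$ and $(\omega_A,\omega_B,h,t)$ are independent. Write $F_A(u)=\sum_c\hat F_A(c)\chi(\langle c,u\rangle)$, and expand $F_B$ in the same way. Averaging over $u$, and then over $\lambda$ using (2), gives
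$$\mathbb E_{u,\lambda}[C(\lambda)F_A(u)F_B(f-u)]=\sum_{c\in\mathbb F^I}\hat F_A(c)\hat F_B(c)\,\Gamma(S(c,g)),$$
where $S_i(c,g)=\sum_{r:\,i(r)=i}c_rg_r$.

By Parseval's identity, both coefficient vectors have norm at most one. Also $0\le\Gamma\le1$. By Cauchy–Schwarz and Jensen's inequality, the last term in (6) is at most
$$\Big(\mathbb E\sum_c|\hat F_B(c)|^2\;\mathbb E\big[\Gamma(S(c,g))\mid W\big]\Big)^{1/2}. \tag{7}$$

**Step 5: use the privacy of the signs.** The pair $(g,W)$ has the same law as in the free experiment. There, $g$ is uniform and independent of $\omega_B$, $h$, $a$, $a'$ and the labels. Once these are fixed, flipping $g_r$ changes only the sign and the share of key $r$ on side $A$. So $W$ is a $(2\varepsilon,3\delta)$-differentially private function of $g$.

For each $c$, apply Lemma 3 in the order supplied by Lemma 4. Since $\tanh\varepsilon\le\varepsilon$, we obtain
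$$\mathbb E[\Gamma(S(c,g))\mid W]\le e^{-k/(128\varepsilon w)}+\kappa(W),\qquad\mathbb E\kappa\le3kn\delta .$$
The function $\kappa$ does not depend on $c$. Thus (7) is at most $e^{-k/(256\varepsilon w)}+\sqrt{3kn\delta}$.

We now combine (4)–(7) and sum over $j$. For an absolute constant $C_0$,
$$\frac13\le C_0\Big(n\,e^{-k/(256\varepsilon w)}+\frac{kn^2}{q}+kn^2\delta+\sqrt{kn^3\delta}\Big).$$
If $c_0$ is small enough, the two terms involving $\delta$ contribute at most $1/6$. So either $n=\Omega(e^{k/(256\varepsilon w)})$ or $n=\Omega(\sqrt{2^k/k})$. The second bound implies the first, because $\varepsilon w\ge20$. Decreasing $c_0$ if necessary gives the claim. ∎

### A.5. Proof of Theorem 4.2

Let $\varepsilon_3=(\varepsilon_1+\varepsilon_2)/2$. Choose $\tau$ strictly between $\tanh(\varepsilon_1/2)$ and $\tanh(\varepsilon_3/2)$, and put $\zeta=\tau-\tanh(\varepsilon_1/2)$.

*Upper bound.* A trial uses $3k$ records. Silo 1 releases their signs by randomized response with parameter $\varepsilon_3$. The first $k$ records reported as positive are selected. Each silo reads the set $T$ of selected identities from its own column and multiplies its $k$ table entries for $T$. It uses the value $+1$ if there are not $k$ distinct selected identities. It then releases this product by randomized response with parameter $\varepsilon_2-\varepsilon_3$. By composition, the trial is $\varepsilon_2$-private.

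The signs of positively reported records are independent, with mean $\tanh(\varepsilon_3/2)+o(1)$ as $k\to\infty$. So $T$ is a valid $k$-set with probability $1-o(1)$. By (3), the product of the two releases has mean $\theta\tanh^2((\varepsilon_2-\varepsilon_3)/2)+o(1)$. A constant number of trials suffices.

*Lower bound.* We may assume $n\le2^{k/2}$. Draw the signs independently and uniformly, and draw the tables uniformly subject to (3). With probability $1-o(1)$, the signs meet the balance condition of Section 2.3 and the sampled identities are distinct. Fix distinct identities and call them $1,\dots,n$. For sets $T\not\subseteq[n]$, the observed table entries are independent and uniform.

Let $H_j$ impose (3) only for valid sets $T\subseteq[j]$. Then $H_n$ is the real experiment, and $H_0$ does not depend on $\theta$. Under $H_{j-1}$, the tables of record $j$ are uniform and independent of everything else. Relative to $H_{j-1}$, the law $H_j$ has density
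$$\rho=\prod_{T\in\mathcal V}(1+s_T\,x_{j,T}\,z_{j,T}).$$
Here $\mathcal V$ is the collection of valid sets with $j\in T\subseteq[j]$, and each sign $s_T$ is determined by $\theta$ and the other records.

Apply Lemma 1 to record $j$, absorbing $\mathrm{acc}$ into $\phi_A$. The acceptance probabilities under $H_j$ and $H_{j-1}$ then differ by at most
$$4\delta+e^{2\varepsilon_1}\big|\mathbb E^\circ[\phi_A\phi_B(\rho-1)]\big|,$$
where $\mathbb E^\circ$ draws the data from $H_{j-1}$ and generates $t$ with a dummy record $j$.

Expand $\phi_A$ and $\phi_B$ in Walsh characters of the tables of record $j$. These characters are indexed by collections $\mathcal S$ of sets. For each nonempty collection of subsets of $[j]$, fix one member $T(\mathcal S)$. Averaging over the two tables and applying Cauchy–Schwarz gives
$$\Big|\sum_{\emptyset\ne\mathcal S\subseteq\mathcal V}\hat\phi_A(\mathcal S)\hat\phi_B(\mathcal S)\prod_{T\in\mathcal S}s_T\Big|\le\Big(\sum_{\mathcal S}\hat\phi_B(\mathcal S)^2\,\mathbf 1[T(\mathcal S)\text{ is valid}]\Big)^{1/2}.$$
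The coefficients $\hat\phi_B$ are determined by $W$, which consists of $t$ and the other records of silo 2.

We claim that $W$ is an $(\varepsilon_1,\delta)$-differentially private function of $(g_1,\dots,g_n)$. Flipping $g_r$ changes the validity only of sets that contain $r$. Each constraint on such a set can be satisfied by choosing $x_{r,T}$ last. The two datasets can therefore be coupled so that they differ only in silo 1's part of record $r$, which proves the claim.

By Lemma 3 and the Azuma–Hoeffding inequality, any fixed $T\subseteq[n]$ is valid with probability at most $e^{-k\zeta^2/2}+\kappa(W)$ given $W$. Summing over $j$ and both values of $\theta$ yields
$$\frac13-o(1)\le2n\Big(4\delta+e^{2\varepsilon_1}\big(e^{-k\zeta^2/2}+n\delta\big)^{1/2}\Big).$$
For $\delta\le c_1/n^3$ with $c_1$ small enough, this forces $n=\Omega(e^{k\zeta^2/4})$. ∎

### A.6. Proof of Theorem 4.3

As in the simulation of [3], we reweight transcripts sampled on a fixed input. Fix a dummy dataset $x^\circ$, and draw $t\sim P(\cdot\mid x^\circ)$ with public coins. On a fresh batch $x$ of $n$ records, silo $a$ computes
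$$\psi_a=\alpha_t^a(x^a)/\alpha_t^a(x^{\circ a}).$$
Group privacy gives $0\le\psi_a\le e^{\varepsilon_2n}$, and it shows that all datasets have the same possible transcripts.

Let $\gamma=\tanh(\varepsilon_1/2)$. Silo $a$ publishes a random sign with mean $\gamma e^{-\varepsilon_2n}\psi_a$, which is $\varepsilon_1$-private. By (1), the product of these $N$ signs and $\mathrm{acc}(t)$ has expectation
$$\gamma^Ne^{-N\varepsilon_2n}\,\Pr[\text{the original protocol outputs }+1].$$
With $O(\gamma^{-2N}e^{2N\varepsilon_2n})$ independent batches, we can estimate this probability to within $1/10$ with confidence $2/3$. Comparing the estimate with $1/2$ determines $\theta$. ∎
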